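# Stratified Missing Data Imputation via GANs with Harmonic Hints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the compatibility theorem of Deng, Han and Matteson for imputation with Generative Adversarial Networks (GANs). That theorem covers Extended (Always) Missing At Random mechanisms, presupposes an ideal generator, and leaves Missing Not At Random (MNAR) data open. We keep its min-max objective and change only the hint given to the discriminator. Our *harmonic hint* hides $k$ mask entries with probability proportional to $1/k$ and reveals a random label of the observed row. We prove that the optimal generator is compatible whenever the data are missing at random within labels and the labels connect each pattern to the complete cases. This covers general non-monotone missingness at random, as well as tree-structured and self-censoring MNAR mechanisms with a specified selection bias. The guarantee is quantitative, tolerates misspecification, and has a finite-sample version. For discrete data we also classify all finite hints: up to trivial modifications, the harmonic hint is the only one that works for all data missing at random.

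## 1 Introduction

An imputation method should draw the missing entries of a row from their true distribution given what was observed. Such an imputation is called *compatible*. GAN imputation pursues this goal indirectly, by making imputed entries hard to tell from observed ones. We study when the two goals coincide.

### 1.1 Motivation

In the GAIN architecture (Yoon et al., 2018), a discriminator receives the completed row $\hat X$ and a hint $H$, and predicts each entry of the mask $M$. The analyst chooses how the hint is drawn from the observed row. A generator is called *ideal* if

$$\hat X\perp M_j\mid H\qquad\text{for every } j. \tag{1}$$

Theorem 1 of Deng et al. (2020) constructs a hint for which an ideal generator is compatible under the Extended Missing At Random (EMAR) and Extended Always Missing At Random (EAMAR) mechanisms.

Two gaps remain. First, EAMAR is strictly stronger than Always Missing At Random (AMAR): it forbids the probability of a complete row from depending on any feature that can be missing (Näf et al., 2024). MNAR is posed as an open question by Deng et al.

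Second, an ideal generator need not exist. Suppose all patterns occur. For their hint, we show that a generator can be both ideal and always compatible only if the data are Missing Completely At Random (MCAR) given the always-observed columns. We also give an EAMAR law for which no solution of their min-max problem is always compatible. A broader guarantee must therefore analyze the actual optimum, where (1) typically fails.

### 1.2 Related Methods

The analysis of GAIN assumes MCAR. FragmGAN (Fang and Bao, 2022) uses one discriminator class per pattern, and its guarantee lets missingness depend only on always-observed columns. MI-GAN (Dai et al., 2021) trains pattern-specific GANs on complete cases.

More is known for other methods. Under non-monotone AMAR there are guarantees for likelihood-based gradient flows (Kremling et al., 2026) and for nonparametric maximum likelihood (Zou et al., 2026). The latter paper also bounds the Hellinger bias of that estimator under MNAR. Yang et al. (2026) train neural imputers with an energy score adapted to an identifying restriction.

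The closest work concerns the entropy of the mask. Yu et al. (2025) minimize the mutual information between $\hat X$ and $M$, and describe GAIN as a pseudo-likelihood approximation to this. Zou and Näf (2026) show that this minimization is equivalent to maximum likelihood that ignores the mechanism. They use it to prove, under regularity conditions, that population MICE converges to the AMAR representation of the observed law. For certain MNAR mechanisms that limit has the right marginal law of $X$, but it is compatible only under AMAR.

Thus the principle that maximal mask entropy selects the AMAR completion is known, and the qualitative part of our Corollary 1(a) is its counterpart for GAIN. A dual entropy game appears in van Ommen et al. (2016).

We borrow two tools. Averaging over orderings comes from Shapley (1953) and from order-agnostic density estimation (Uria et al., 2014). The exponential-moment argument of Section 4 is standard for likelihood estimators (Zhang, 2006). The MNAR restrictions used as examples come from Little (1993), Robins et al. (2000) and Chen (2022).

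### 1.3 Our Approach & Contributions

We treat the hint as the place where the missingness assumption enters the game. This gives three contributions:

1. We introduce the harmonic hint and the Stratified Always Missing At Random (SAMAR) mechanism, which contains AMAR and many MNAR models. We prove compatibility of the optimal generator, with explicit error bounds and without assuming (1) (Theorem 1).
2. We determine all finite hints that are valid under AMAR (Theorem 2). We also exhibit an identified MNAR model that no such hint can handle.
3. We prove a finite-sample bound under SAMAR whose estimation term has no explicit dependence on the dimension or the number of patterns (Theorem 3).

All results concern exact or approximate solutions of the min-max problem. We do not analyze the convergence of gradient training or surrogate generator losses.

## 2 Methodology

We first recall the imputation game and define the new hint. We then introduce SAMAR and prove the main theorem.

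### 2.1 Conditional Imputation GAN

Let $X=(X_1,\dots,X_d)$ take values in a product $\mathcal X$ of standard Borel spaces. The mask $M$ has $M_j=1$ when $X_j$ is observed. It takes values in a set $\mathcal M\subseteq\{0,1\}^d$ containing the complete pattern $\mathbf 1$. We write $x|_m$ for the entries of $x$ observed under $m$, and $P$ for the law of $(X,M)$. Always-observed auxiliary columns are appended to $X$, belong to every $x|_m$, and have no mask entry.

A generator uses $(X|_M,M)$ and independent noise to produce $\hat X$ with $\hat X|_M=X|_M$. The law $Q$ of $(\hat X,M)$ is a **completion**, meaning that it gives the observed row the same law as $P$ does. Every completion arises from some generator.

The discriminator outputs a distribution $D_j(\cdot\mid\hat X,H)$ on $\{0,1\}$ for each $j$. The cross-entropy game $\min_G\max_D V(D,G)$ of Deng et al. amounts to maximizing

$$L(Q)=\inf_D\ \mathbb E_Q\Big[-\sum_{j=1}^d\log D_j(M_j\mid \hat X,H)\Big] \tag{2}$$

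over completions. A generator is **optimal** if it maximizes $L$, and **$\varepsilon$-optimal** if it is within $\varepsilon$ of the supremum. A mask entry revealed by the hint can be copied at zero loss, and we assume discriminators do this.

### 2.2 Harmonic Hint

A **label rule** is a kernel $\kappa(r\mid x,m)$ on a finite set that depends on $x$ only through $x|_m$. The analyst uses it to draw a label $R$ for each row. A constant label is allowed. Let $c_d=\sum_{k=1}^d 1/k\le 1+\log d$.

> **Algorithm 1: Harmonic hint**
> 1. Draw $R\sim\kappa(\cdot\mid X,M)$.
> 2. Draw $k\in\{1,\dots,d\}$ with probability $1/(kc_d)$.
> 3. Draw a uniform subset $B\subset\{1,\dots,d\}$ of size $d-k$.
> 4. Return $H=(R,B,M_B)$.

Let $\ell_D(x,r,m)$ be the loss inside (2), averaged over $B$. For a permutation $\sigma$, put $B_i=\{\sigma_1,\dots,\sigma_{i-1}\}$ and

$$D^\sigma(m\mid x,r)=\prod_{i=1}^d D_{\sigma_i}(m_{\sigma_i}\mid x,r,B_i,m_{B_i}).$$

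This is a probability distribution on masks. We write $\mathrm{Ent}$ for Shannon entropy, and we drop the hat from $\hat X$ when its law $Q$ is indicated.

**Lemma 1.** *For the harmonic hint,*

$$c_d\,\ell_D(x,r,m)=\mathbb E_\sigma[-\log D^\sigma(m\mid x,r)],\qquad c_d\,L(Q)=\mathrm{Ent}_Q(M\mid X,R),$$

*where $\sigma$ is a uniform permutation.*

**Proof:** Algorithm 1 selects a given $B$ with probability $|B|!\,(d-|B|-1)!/(d!\,c_d)$. For $j\notin B$, this is $1/c_d$ times the probability that $B$ is the set of predecessors of $j$ in $\sigma$. Summing over pairs $(B,j)$ gives the first identity.

Gibbs' inequality for each $\sigma$ then gives $c_dL(Q)\ge\mathrm{Ent}_Q(M\mid X,R)$. Equality holds when $D$ reports the conditional probabilities under $Q$, because then $D^\sigma=Q(M=\cdot\mid X,R)$ for every $\sigma$. ∎

### 2.3 Theoretical Analysis

#### 2.3.1 AMAR and EAMAR - Missing Mechanisms

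An **AMAR kernel** is a probability kernel $\rho(m\mid x)$ from $\mathcal X$ to $\mathcal M$ such that $\rho(m\mid x)$ depends on $x$ only through $x|_m$. The data are AMAR if $\pi(m\mid x)=P(M=m\mid X=x)$ has such a version.

EAMAR requires the conditional laws of $X$ given $\{X|_m,M=m\}$ and given $\{X|_m,M=\mathbf 1\}$ both to equal the conditional law given $X|_m$. EMAR requires this only at the rows of the realized sample.

#### 2.3.2 Compatible Imputations

A generator is **compatible** for an observed row if $\hat X$ and $X$ have the same conditional law given that row. It is **always compatible** if this holds for almost every row, that is, if $Q=P$.

We measure departures by $\mathrm{Hel}^2(Q,P)=\int(\sqrt{dQ}-\sqrt{dP})^2$. Since $Q$ and $P$ share the observed law, this is the squared Hellinger error of the imputation distribution, averaged over rows.

#### 2.3.3 SAMAR - Stratified Missing Mechanisms

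Fix a label rule. We say $(X,M)$ is **SAMAR** if there are AMAR kernels $\rho=(\rho_r)$ with

$$P(M=m\mid X,R)=\rho_R(m\mid X)\quad\text{almost surely.} \tag{3}$$

The analyst needs to know neither these kernels nor the law of $X$.

To describe how strata link patterns to the complete cases, fix $x$ and consider the Markov chain on $\mathcal M$ with transitions

$$T_x(m,n)=\sum_r\kappa(r\mid x,m)\,\rho_r(n\mid x).$$

Let $\tau(x)$ be the expected time to reach $\mathbf 1$, maximized over starting patterns, and let $\tau=\sup_x\tau(x)$. For a constant label, $\tau(x)\le 1/\pi(\mathbf 1\mid x)$, so finiteness generalizes the usual positivity condition. Finally, put

$$\Delta(Q)=\mathbb E_Q\,\mathrm{KL}\big(Q(M=\cdot\mid X,R)\,\big\|\,\rho_R(\cdot\mid X)\big).$$

**Theorem 1.** *Consider the game with the harmonic hint.*

*(a) Under SAMAR, the optimal completions are exactly the completions that are SAMAR for the same label rule. In particular, the always compatible generator is optimal.*

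*(b) If also $\tau(x)<\infty$ for all $x$, a generator is optimal if and only if it is always compatible. If $\tau<\infty$, every $\varepsilon$-optimal generator satisfies*

$$\mathrm{Hel}^2(Q,P)\le\tau c_d\,\varepsilon .$$

*(c) Let $P$ be arbitrary, let $\rho$ be any family of AMAR kernels with $\tau<\infty$, and put $\eta=\Delta(P)$. Every $\varepsilon$-optimal generator satisfies*

$$\mathrm{Hel}(Q,P)\le\sqrt\tau\,\big(\sqrt\eta+\sqrt{\eta+c_d\varepsilon}\big).$$

**Proof:** Under SAMAR we have $\eta=0$, and in (c) we may assume $\eta<\infty$.

*Step 1: the value of the game.* The quantity $\rho_R(M\mid X)$ is a function of $(X|_M,M,R)$, whose law is the same under every completion. Hence $\mathbb E_Q[-\log\rho_R(M\mid X)]$ does not depend on $Q$. It equals $\mathrm{Ent}_Q(M\mid X,R)+\Delta(Q)$, so Lemma 1 gives

$$c_dL(Q)+\Delta(Q)=c_dL(P)+\eta . \tag{4}$$

If $\eta=0$, then $P$ is optimal, and $Q$ is optimal exactly when $\Delta(Q)=0$. In that case $Q$ is SAMAR. Conversely, a SAMAR completion is optimal by the same argument with that completion in place of $P$. This proves (a).

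In general, (4) shows that an $\varepsilon$-optimal generator has

$$\Delta(Q)\le\eta+c_d\varepsilon . \tag{5}$$

*Step 2: a hitting-time inequality.* Fix $x$ with $\tau(x)<\infty$ and suppress it in the kernels. For $f\in\mathbb R^{\mathcal M}$ define

$$\|f\|_x^2=\sum_r\min_{a\in\mathbb R}\sum_m\Big(f_m\sqrt{\kappa(r\mid m)}-a\sqrt{\rho_r(m)}\Big)^2 .$$

Then $\|\cdot\|_x$ is a seminorm, since it is the distance from a linear image of $f$ to a subspace. We claim that

$$f_{\mathbf 1}=0\quad\Longrightarrow\quad\sum_mf_m^2\le\tau(x)\,\|f\|_x^2 . \tag{6}$$

Each $\sqrt{\rho_r}$ is a unit vector, so

$$\|f\|_x^2=\sum_mf_m^2-\sum_r\Big(\sum_{m\ne\mathbf 1}f_m\sqrt{\kappa(r\mid m)\rho_r(m)}\Big)^2 .$$

Let $t_m$ be the expected time to reach $\mathbf 1$ from $m$. Then $t_{\mathbf 1}=0$, and $\sum_nT_x(m,n)t_n=t_m-1$ for $m\neq\mathbf 1$. By Cauchy–Schwarz, the subtracted term is at most

$$\sum_r\Big(\sum_{m\ne\mathbf 1}\frac{f_m^2\,\kappa(r\mid m)}{t_m}\Big)\Big(\sum_n\rho_r(n)t_n\Big)=\sum_{m\ne\mathbf 1}f_m^2\,\frac{t_m-1}{t_m}.$$

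Thus $\|f\|_x^2\ge\sum_{m\ne\mathbf 1}f_m^2/t_m$, which proves (6).

*Step 3: from masks to imputations.* Let $q(x,m)$ and $p(x,m)$ be densities of $Q$ and $P$ with respect to $\mu=Q_X+P_X$ and counting measure. Put $q_r(x)=\sum_mq(x,m)\kappa(r\mid x,m)$ and

$$J(Q)=\int\sum_{r,m}\Big(\sqrt{q(x,m)\kappa(r\mid x,m)}-\sqrt{q_r(x)\rho_r(m\mid x)}\Big)^2d\mu .$$

This is the squared Hellinger distance between two laws whose Kullback–Leibler divergence is $\Delta(Q)$. Therefore

$$\int\big\|\sqrt{q(x,\cdot)}\big\|_x^2\,d\mu\le J(Q)\le\Delta(Q),$$

and the same holds for $P$.

Generators leave complete rows unchanged, so $f=\sqrt{q(x,\cdot)}-\sqrt{p(x,\cdot)}$ has $f_{\mathbf 1}=0$ for $\mu$-almost every $x$. If $\Delta(Q)=\Delta(P)=0$, then $\|f\|_x=0$ almost everywhere, and (6) gives $Q=P$. This is the first claim in (b).

If $\tau<\infty$, then (6) and the triangle inequality give

$$\mathrm{Hel}(Q,P)\le\sqrt\tau\,\big(\sqrt{J(P)}+\sqrt{J(Q)}\big). \tag{7}$$

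Combining (7) with (5) proves (c) and the rest of (b). ∎

Part (a) needs no positivity. It says that all optimal generators are always compatible exactly when SAMAR identifies $P$ from the observed law.

The factor $\tau$ in (b) is sharp up to a factor of two. Take $d=1$, a uniform binary $X$, and MCAR with $P(M=1)=\delta=1/\tau$. A generator that imputes the value 1 with probability $\frac12+u$ has $\varepsilon\sim2\delta(1-\delta)u^2$ and $\mathrm{Hel}^2\sim(1-\delta)u^2$ as $u\to0$.

We now apply the theorem to specific mechanisms. Give each $m\ne\mathbf 1$ a parent $\mathrm{pa}(m)\in\mathcal M$ that observes a strict superset of its coordinates. Fix known functions $s_m\ge0$ of $x|_{\mathrm{pa}(m)}$ whose sum over the children of any pattern is less than one. The **tilted tree model** consists of the mechanisms satisfying

$$\pi(m\mid x)=a_m(x|_m)\;s_m(x|_{\mathrm{pa}(m)})\;\pi(\mathrm{pa}(m)\mid x),\qquad m\ne\mathbf 1, \tag{8}$$

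for unknown functions $a_m\ge0$. Any bounded tilts can be rescaled to meet the sum condition.

**Corollary 1.** *With a harmonic hint, an optimal generator exists and every optimal generator is always compatible in each of the following cases.*

*(a) The data are AMAR with $\pi(\mathbf 1\mid x)>0$ for all $x$. The label is constant.*

*(b) The mechanism satisfies (8). The label rule depends only on the tree and the tilts.*

*(c) The mechanism is arbitrary with $\pi(\mathbf 1\mid x)\ge\delta>0$. The label rule depends on the selection odds, and $\tau\le1+1/\delta$.*

*For the realized sample, the following also holds.*

*(d) Let $\mathcal X$ be countable and $P(x,\mathbf 1)>0$ for all $x$. For one fixed label rule, the optimal generator is compatible for a row $(x|_m,m)$ if and only if*

$$P(X=\cdot\mid X|_m=x|_m,M=m)=P(X=\cdot\mid X|_m=x|_m,M=\mathbf 1).$$

*In particular, it is compatible for the realized sample under EMAR.*

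**Proof:** Part (a) is Theorem 1(b) with $\rho=\pi$.

For (b), take a row with mask $n$. For each child $m$ of $n$, give it the label $m$ with probability $s_m$. Give it the label $n$ with the remaining probability $u_n(x|_n)>0$.

Stratum $\mathbf 1$ contains only complete rows. Stratum $m\neq\mathbf 1$ contains only the masks $m$ and $\mathrm{pa}(m)$. By (8), condition (3) holds there with

$$\rho_m(m\mid x)=\frac{a_mu_m}{1+a_mu_m},\qquad\rho_m(\mathrm{pa}(m)\mid x)=\frac1{1+a_mu_m}.$$

Both are functions of $x|_m$, so $\rho_m$ is an AMAR kernel. The chain moves from $m$ to $\mathrm{pa}(m)$ with positive probability, so $\tau(x)<\infty$ and Theorem 1(b) applies.

For (c), take $\mathrm{pa}\equiv\mathbf 1$, $s_m=\delta\,\pi(m\mid x)/\pi(\mathbf 1\mid x)$ and $a_m=1/\delta$. Then $\sum_m s_m\le1-\pi(\mathbf 1\mid x)<1$. Each step of the chain from an incomplete pattern reaches $\mathbf 1$ with probability $\delta/(1+\delta)$.

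For (d), take $\mathrm{pa}\equiv\mathbf 1$ and $s_m=1/|\mathcal M|$. The law

$$P'(x,m)=P(x,\mathbf 1)\,\frac{P(X|_m=x|_m,M=m)}{P(X|_m=x|_m,M=\mathbf 1)}$$

is a completion satisfying (8). The game depends only on the observed law, so by (b) its unique optimum is $P'$. This completion imputes from the right-hand side of the condition in (d). ∎

To summarize, part (a) weakens EAMAR to AMAR, and part (d) replaces EMAR by an exact condition. Parts (b) and (c) answer the MNAR question. For example, (8) with constant tilts is MNAR when $\mathrm{pa}\equiv\mathbf 1$, $a_{\mathbf 0}>0$ and $\sum_ma_m$ is not almost surely constant, because $\pi(\mathbf 0\mid x)$ then varies with $x$. Tilts that depend on a missing entry allow self-censoring. They must be supplied by the analyst, since the observed law does not determine them.

## 3 Hint Classification - Compatibility by Choice of Hint

### 3.1 Setting and Methodology

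In this section each feature takes finitely many values, at least two, and there are no auxiliary columns. A law is **positive** if $P(x,m)>0$ on $\mathcal X\times\mathcal M$. A hint is any kernel $K(h\mid x,m)$ with finitely many values. It may even depend on the imputed entries.

At a fixed $x$, hint values with proportional likelihood vectors $K(h\mid x,\cdot)$ carry the same information. Merge them, and write each merged vector as $w_x(v)\,v$, where $v\in[0,1]^{\mathcal M}$ has largest entry one. Then

$$\sum_v w_x(v)\,v=\mathbf e, \tag{9}$$

where $\mathbf e$ is the all-ones vector in $\mathbb R^{\mathcal M}$. Two hints are **equivalent** if they have the same weights $w_x$ at every $x$.

Let $F(v)$ be the set of mask coordinates that are not constant on the support of $v$. Put $v^{jt}_m=v_m1\{m_j=t\}$ and $\varphi(s)=s\log s$. Since $L(Q)=\sum_j\mathrm{Ent}_Q(M_j\mid X,H)$, we have $L(Q)=\sum_x\Phi_x(Q(x,\cdot))$, where

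$$\Phi_x(q)=\sum_vw_x(v)\sum_{j\in F(v)}\big[\varphi(v\cdot q)-\varphi(v^{j0}\cdot q)-\varphi(v^{j1}\cdot q)\big]. \tag{10}$$

This function is homogeneous of degree one, so $S_x(m,q)=\partial\Phi_x/\partial q_m$ is homogeneous of degree zero.

When $x|_m=x'|_m$, a generator can move mass in either direction between $(x,m)$ and $(x',m)$. Hence a positive $P$ can be optimal only if

$$S_x(m,\pi(\cdot\mid x))=S_{x'}(m,\pi(\cdot\mid x'))\qquad\text{whenever }x|_m=x'|_m . \tag{11}$$

### 3.2 Classification Results

The **$\lambda$-harmonic hint** uses Algorithm 1 with a constant label with probability $\lambda$, and otherwise reveals the whole mask.

**Theorem 2.** *Let $d\ge2$ and $\mathcal M=\{0,1\}^d\setminus\{\mathbf 0\}$. For a hint $K$, the following are equivalent:*

*(i) Under every positive AMAR law, every optimal generator is always compatible.*

*(ii) $K$ is equivalent to the $\lambda$-harmonic hint for some $\lambda\in(0,1]$.*

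**Proof:** Under (ii), $L$ is $\lambda$ times the harmonic loss, and (i) follows from Corollary 1(a).

Assume (i). An optimum exists by compactness, so every positive AMAR law is optimal and satisfies (11).

*Step 1: a constraint on the terms of (10).* Fix $x$. Using $\varphi(as)=a\varphi(s)+(a\log a)s$, rewrite (10) as $\sum_vb(v)\varphi(v\cdot q)$ plus a linear function of $q$, where

$$b(v)=|F(v)|\,w_x(v)-\sum_{\substack{u,\ j\in F(u),\ t\in\{0,1\},\ a>0\\ u^{jt}=av}}a\,w_x(u). \tag{12}$$

Every $u$ in the sum has strictly larger support than $v$.

Let $x'$ differ from $x$ only in coordinate $i$. Let $q,q'$ be positive probability vectors on $\mathcal M$ that agree on the patterns missing coordinate $i$. The mechanism equal to $q$ when the $i$th feature is $x_i$, and to $q'$ otherwise, is AMAR. So (11) gives

$$S_x(m,q)=S_{x'}(m,q')\qquad\text{if }m_i=0. \tag{13}$$

Hold $q'$ fixed and move mass in $q$ between two patterns $n,n'$ with $n_i=n'_i=1$. Differentiating (13) at $q=q'$ gives

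$$\sum_v\frac{b(v)\,v_m\,(v_n-v_{n'})}{v\cdot q}=0 .$$

By homogeneity this holds for all positive $q$, so it is an identity of rational functions. Distinct vectors $v$ give poles on distinct hyperplanes, so each numerator vanishes. Thus $b(v)\ne0$ implies

$$v_m>0\text{ and }m_i=0\quad\Longrightarrow\quad v\text{ is constant on }\{n:n_i=1\}. \tag{14}$$

*Step 2: solving the constraint.* Call $v$ *ambiguous* if its support has at least two patterns. Suppose an ambiguous $v$ satisfies (14). Its support contains $m,m'$ with $m_i=0$ and $m'_i=1$ for some $i$. So $v$ is a positive constant on $\{n:n_i=1\}$.

That set contains $\mathbf 1$ and, for each $k\ne i$, the pattern missing only $k$. Applying (14) to the latter shows that $v$ equals $v_{\mathbf 1}$ on $\{n:n_k=1\}$. These sets cover $\mathcal M$, so $v=\mathbf e$. Hence $b$ vanishes on every ambiguous vector except possibly $\mathbf e$.

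*Step 3: recovering the hint.* Let $w^\circ$ be the weights of the harmonic hint. It satisfies (i), so Steps 1 and 2 apply to it too. Also $w^\circ(\mathbf e)=1/(dc_d)>0$. Put

$$\lambda_x=w_x(\mathbf e)/w^\circ(\mathbf e),\qquad z=w_x-\lambda_xw^\circ .$$

Suppose $z(v)\ne0$ for some ambiguous $v$, and choose such a $v$ with maximal support. Then $v\ne\mathbf e$. Applying the linear formula (12) to $z$ gives $0=|F(v)|\,z(v)$, which is impossible because $F(v)\neq\emptyset$. So $w_x=\lambda_xw^\circ$ on ambiguous vectors.

The harmonic hint never identifies the pattern $\mathbf 1$ with certainty, so the ambiguous vectors satisfy $\sum w^\circ(v)v_{\mathbf 1}=1$. Then (9) gives $\lambda_x\le1$. It also determines the weights of the remaining vectors, which are unit vectors. Thus $w_x$ coincides with the weights of the $\lambda_x$-harmonic hint.

By Lemma 1, $S_x(m,q)=-(\lambda_x/c_d)\log q_m$ for probability vectors $q$. Taking $q=q'$ in (13) gives $\lambda_x=\lambda_{x'}$. Since any two points are joined by single-coordinate changes, $\lambda_x$ is a constant $\lambda$. Finally, $\lambda=0$ would make every generator optimal, contradicting (i). ∎

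We next examine the hint of Deng et al. It draws a uniform proper subset $I$ of coordinates and a uniform index $j\notin I$. It reveals the observed row on $I$ and the mask outside $j$.

**Proposition 1.** *Use this hint, and suppose all $2^d$ patterns have positive probability.*

*(a) If some generator is ideal and always compatible, the data are MCAR.*

*(b) For $d=3$ there is a positive EAMAR law under which no optimal generator is always compatible.*

**Proof:** With $I=\emptyset$, condition (1) says that $\hat X$ has the same law under any two masks differing in one entry. Hence $\hat X\perp M$, and $Q=P$ gives $X\perp M$. This proves (a).

The observed row on $I$ is a function of $I$, $\hat X$ and the revealed mask. The loss is therefore that of hiding one uniform mask entry, as in GAIN. This gives

$$S_x(m,q)=\frac1d\sum_{j}\log\big(1+q_{m^{(j)}}/q_m\big),$$

where $m^{(j)}$ is $m$ with entry $j$ flipped.

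Let $X$ be uniform on $\{0,1\}^3$. Set $\pi(m\mid x)=1/8$, except that $\pi(100\mid x)=3/16$ and $\pi(110\mid x)=1/16$ when $x_1=1$. This mechanism is AMAR and $\pi(\mathbf 1\mid x)$ is constant, so it is EAMAR.

For $m=010$, the value of $S_x(m,\pi(\cdot\mid x))$ is $\frac13\log8$ when $x_1=0$ and $\frac13\log6$ when $x_1=1$. So (11) fails and $P$ is not optimal. ∎

This does not contradict the theorem of Deng et al., because the law in (b) has no ideal generator.

Identification alone does not ensure that a suitable hint exists. The no-self-censoring model, $M_j\perp X_j\mid(X_{-j},M_{-j})$ for all $j$, identifies positive laws (Shpitser, 2016; Sadinle and Reiter, 2017).

**Proposition 2.** *For $d=2$ and $\mathcal M=\{0,1\}^2$, no hint makes every optimal generator always compatible under every positive no-self-censoring law.*

**Proof:** Suppose such a hint exists. The model contains every mechanism giving the patterns $(11,10,01,00)$ probabilities proportional to

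$$\big(1,\ a(x_1),\ b(x_2),\ \theta\,a(x_1)b(x_2)\big),$$

with positive functions $a,b$ and a constant $\theta>0$.

Put $\Psi_x(a,b,c)=\Phi_x(1,a,b,c)$ and $\theta=c/(ab)$. Condition (11) for $m=00$ gives $\partial_c\Psi_x=f(\theta)$, with the same $f$ for all $x$. For $m=10$ it gives $\partial_a\Psi_x=g_x(a,\theta)$. Equality of mixed partial derivatives yields

$$\partial_\theta g_x(a,\theta)=-b\,\theta f'(\theta)\qquad\text{for every } b>0.$$

Hence $f$ is constant. Starting from $P$, we can then change the imputation of pattern $00$ without changing $L$. This produces an incompatible optimal generator. ∎

## 4 Finite Samples - Imputation Quality by Sample Size

### 4.1 Data and Methodology

We return to general feature spaces and the harmonic hint. We observe $n$ independent rows, each with its own label and generator noise. Let $\mathcal G$ and $\mathcal D$ be finite classes of generators and discriminators, such as networks with finite-precision weights. Put

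$$L_n(G,D)=\frac1n\sum_{i=1}^n\ell_D(\hat X_i^G,R_i,M_i).$$

Let $\hat G$ maximize $\min_{D\in\mathcal D}L_n(G,D)$ over $\mathcal G$ to within $\varepsilon$.

Write $Q_G$ for the completion produced by $G$, and $\nu_G(m\mid x,r)=Q_G(M=m\mid X=x,R=r)$. We measure the approximation power of the classes by a number $\gamma\ge0$:

* **(A1)** Some $G^\circ\in\mathcal G$ has $\nu_{G^\circ}(M\mid X,R)\le e^\gamma\rho_R(M\mid X)$ almost surely under $Q_{G^\circ}$.
* **(A2)** Each $G\in\mathcal G$ has some $D_G\in\mathcal D$ with $c_d\ell_{D_G}\le-\log\nu_G+\gamma$ almost surely under $Q_G$.

Under SAMAR, both hold with $\gamma=0$ if $\mathcal G$ contains an always compatible generator and $\mathcal D$ contains the best response to each $G$.

### 4.2 Finite-Sample Results

**Theorem 3.** *Assume SAMAR with $\tau<\infty$, (A1) and (A2). With probability at least $1-\alpha$,*

$$\mathrm{Hel}^2(Q_{\hat G},P)\le\tau\left[\frac{2\log|\mathcal G|+\log|\mathcal D|+3\log(2/\alpha)}{n}+2\gamma+c_d\varepsilon\right].$$

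**Proof:** Define

$$U(G,D)=\frac1n\sum_{i=1}^n\Big[-\log\rho_{R_i}(M_i\mid\hat X_i^G)-c_d\,\ell_D(\hat X_i^G,R_i,M_i)\Big].$$

The first term in the bracket is almost surely finite and does not depend on $G$. Hence

$$\max_DU(\hat G,D)\le\max_DU(G^\circ,D)+c_d\varepsilon . \tag{15}$$

By Lemma 1 and Jensen's inequality, $e^{-c_d\ell_D}\le\mathbb E_\sigma D^\sigma$, and the right side sums to one over masks. So (A1) gives $\mathbb E\,e^{nU(G^\circ,D)}\le e^{n\gamma}$. By Markov's inequality and a union bound, with probability at least $1-\alpha/2$,

$$\max_DU(G^\circ,D)\le\gamma+\frac{\log(2|\mathcal D|/\alpha)}n . \tag{16}$$

For a fixed $G$, let $W_i$ be $\log(\nu_G/\rho)$ evaluated at the $i$th completed row. Then

$$\mathbb E\,e^{-W_i/2}=\mathbb E_{Q_G}\sum_m\sqrt{\nu_G(m\mid X,R)\,\rho_R(m\mid X)}=1-\tfrac12J(Q_G)\le e^{-J(Q_G)/2}.$$

By (A2), $U(G,D_G)\ge n^{-1}\sum_iW_i-\gamma$. A second use of Markov's inequality and a union bound shows that, with probability at least $1-\alpha/2$, every $G\in\mathcal G$ satisfies

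$$U(G,D_G)\ge J(Q_G)-\gamma-\frac{2\log(2|\mathcal G|/\alpha)}n . \tag{17}$$

Together, (15)–(17) bound $J(Q_{\hat G})$ by the bracket in the theorem. Since $J(P)=0$, inequality (7) finishes the proof. ∎

## 5 Conclusion

The hint determines which missingness assumption an imputation GAN implements. With the harmonic hint, the original min-max objective gives compatible imputations under general AMAR. Adding a label extends this to SAMAR, which includes MNAR mechanisms with a specified selection bias. One hitting time controls the effect of optimization error, misspecification and sampling error. For discrete AMAR data, no essentially different finite hint works.

Future work could determine exactly which identified MNAR models a hint can implement: tilted trees can, while no self-censoring cannot. It also remains open whether gradient training reaches the optimum studied here.

## References

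Chen, Y.-C. (2022). Pattern graphs: a graphical approach to nonmonotone missing data. *Annals of Statistics* 50.

Dai, Z., Bu, Z., Long, Q. (2021). Multiple imputation via generative adversarial network for high-dimensional blockwise missing value problems. arXiv:2112.11507.

Deng, G., Han, C., Matteson, D. S. (2020). Extended missing data imputation via GANs for ranking applications. arXiv:2011.02089.

Fang, F., Bao, S. (2022). FragmGAN: generative adversarial nets for fragmentary data imputation and prediction. arXiv:2203.04692.

Kremling, G., Näf, J., Lederer, J. (2026). Generative modeling under non-monotone MAR missingness via approximate Wasserstein gradient flows. arXiv:2604.04567.

Little, R. J. A. (1993). Pattern-mixture models for multivariate incomplete data. *Journal of the American Statistical Association* 88.

Näf, J., Scornet, E., Josse, J. (2024). What is a good imputation under MAR missingness? arXiv:2403.19196.

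Robins, J. M., Rotnitzky, A., Scharfstein, D. O. (2000). Sensitivity analysis for selection bias and unmeasured confounding in missing data and causal inference models. In *Statistical Models in Epidemiology, the Environment, and Clinical Trials*. Springer.

Sadinle, M., Reiter, J. P. (2017). Itemwise conditionally independent nonresponse modelling for incomplete multivariate data. *Biometrika* 104.

Shapley, L. S. (1953). A value for n-person games. In *Contributions to the Theory of Games II*. Princeton University Press.

Shpitser, I. (2016). Consistent estimation of functions of data missing non-monotonically and not at random. *NeurIPS*.

Uria, B., Murray, I., Larochelle, H. (2014). A deep and tractable density estimator. *ICML*.

van Ommen, T., Koolen, W. M., Feenstra, T. E., Grünwald, P. D. (2016). Robust probability updating. *International Journal of Approximate Reasoning* 74.

Yang, Y., Zhang, Y., Shen, X., Chen, Y.-C. (2026). Emputation: identification-guided neural imputation framework. arXiv:2607.05279.

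Yoon, J., Jordon, J., van der Schaar, M. (2018). GAIN: missing data imputation using generative adversarial nets. *ICML*.

Yu, J., Ying, Q., Wang, L., Jiang, Z., Liu, S. (2025). Missing data imputation by reducing mutual information with rectified flows. *NeurIPS*.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics* 34.

Zou, Y., Hu, H., Kremling, G., Näf, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.

Zou, Y., Näf, J. (2026). A missing guarantee for MICE: population-level convergence with nonparametric conditionals. arXiv:2612.49031.
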